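# A short convergence proof for the conditional gradient method in time-lag optimal control

Claude

*Autonomous unpublished manuscript*

#### Abstract

We consider the conditional gradient algorithm of Wong and Teo for control problems with discrete delays, a compact convex control region, and data whose first derivatives are bounded and Lipschitz continuous. Under their assumptions, we give a short, self-contained proof that every accumulation point of the iterates satisfies the first-order necessary condition for optimality. The limit is taken in a single inequality between values of the cost, so no continuous dependence of the adjoint or the gradient on the control is needed. The proof covers accumulation points in $L_2$, and hence those in $L_\infty$.

## 1. Introduction

The conditional gradient method of [4], with the step rule of [1], was applied to nonlinear time-lag control problems by Wong and Teo in [10]. Their main result, Theorem 4.2, states that every $L_\infty$ accumulation point of the generated controls satisfies a necessary condition for optimality. A result of this type for a strong variation algorithm without delays had been given in [8].

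The proof in [10] rests on continuity of the gradient. After the state and the adjoint have been estimated and the cost has been differentiated, the adjoints of two different controls are compared, and the gradient is shown to be uniformly continuous. The theorem then follows by contradiction, through a study of subsequences of step lengths.

General convergence theorems do not remove most of this work. The finite-dimensional results in [2, Section 2.2] and [11] assume that the gradient is continuous. The analysis of convex problems in [5] assumes a Lipschitz condition on it, deduces a quadratic upper bound for the cost, and bounds the step length from below. A quadratic upper bound is also the basis of [6], which treats nonconvex costs with other step rules. The shortest route to the theorem that we know from these standard arguments is to prove that the adjoint and the gradient are Lipschitz in the control, deduce the quadratic bound, bound the step length, and pass to the limit in the gradient.

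Three earlier ideas allow a more direct route. The first is the classical increment formula for the cost, which goes back to [9]; quadratic estimates of its error appear for strong variations in [8]. The second is due to Malitsky and Ochs [7], whose work is the closest to ours. For compact convex sets in finite dimensions, they show that a uniform two-sided bound on the approximation error can replace smoothness in the analysis of the method. The third is the interpretation of a conditional gradient step as an approximate minimization over a contracted copy of the feasible set, developed for convex problems in [3].

In this paper, we read a two-sided quadratic bound directly from the increment formula, using only one adjoint (Theorem 3.1). We then show that an iteration achieves a fixed fraction of the decrease of *any* competing step of trial length $\sigma$, up to an error of order $\sigma^2$ (Lemma 4.1). This inequality involves only values of the cost, so it passes at once to an accumulation point and gives the convergence theorem (Theorem 4.1). The comparison of adjoints, the continuity of the gradient, and the limiting analysis of the step lengths all drop out. No result of [10] or of the other cited papers is used.

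## 2. The problem, definitions and assumptions

Let $0=h_0<h_1<\dots<h_s<T$. The system is

$$
\dot x(t)=\sum_{j=0}^s f^j\big(t-h_j,x(t-h_j),u(t-h_j)\big),\qquad t\in(0,T], \tag{1a}
$$

$$
x(t)=\phi(t)\quad\text{on }[-h_s,0),\qquad x(0)=x_0, \tag{1b}
$$

where $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^r$.

A *control* is a bounded measurable function on $[-h_s,T]$ that equals a prescribed function $\gamma$ on $[-h_s,0)$. It is *admissible* if its values on $[0,T]$ lie in a given nonempty compact convex set $U\subset\mathbb R^r$. We write $\mathcal U$ for the set of admissible controls, and identify controls that agree almost everywhere. The symbol $|\cdot|$ denotes the Euclidean norm or the corresponding operator norm, and $\|\cdot\|$ denotes the norm of $L_2([0,T],\mathbb R^r)$.

Let $x(u)$ be the solution of (1). The problem is to minimize

$$
J(u)=g\big(x(u)(T)\big)+\int_0^T\sum_{j=0}^s f_0^j\big(t-h_j,x(u)(t-h_j),u(t-h_j)\big)\,dt \tag{2}
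$$

over $\mathcal U$. Put $F^j=(f_0^j,f^j)$, with values in $\mathbb R^{n+1}$. Throughout Sections 2–4 we make the assumptions of [10], with their constants merged into one.

**(Ai)** The functions $\phi$ and $\gamma$ are piecewise continuous. So is $F^j(\cdot,\xi,\omega)$ on $[-h_s,T]$, for each $j$ and each $(\xi,\omega)\in\mathbb R^n\times\mathbb R^r$.

**(Aii)** The function $g$ and the maps $F^j(t,\cdot,\cdot)$ are differentiable. For some $K>0$ independent of $j$ and $t$, their derivatives are bounded by $K$ and are Lipschitz continuous with constant $K$.

The adjoint $\psi=\psi(u)$ of a control $u$ equals $(-1,p(t))\in\mathbb R^{n+1}$ on $[0,T]$ and vanishes for $t>T$. With the Hamiltonian

$$
H^u(t,\xi,\omega)=\sum_{j=0}^s\big\langle\psi(t+h_j),F^j(t,\xi,\omega)\big\rangle,\qquad t\in[0,T], \tag{3}
$$

the function $p$ is determined by

$$
\dot p(t)=-\nabla_\xi H^u\big(t,x(u)(t),u(t)\big),\qquad p(T)=-\nabla g\big(x(u)(T)\big). \tag{4}
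$$

Both (1) and (4) have unique solutions that are absolutely continuous on $[0,T]$. The standard argument is recalled in the Appendix.

## 3. The gradient of the cost functional

For each control $u$, define a bounded linear functional on $L_2$ by

$$
J_u(w)=-\int_0^T\big\langle\nabla_\omega H^u\big(t,x(u)(t),u(t)\big),w(t)\big\rangle\,dt. \tag{5}
$$

Set $L=(s+1)K$. The following lemma is Gronwall's inequality, applied once forward and once backward in time. Its proof is in the Appendix.

**LEMMA 3.1.** *There is a constant $B$ such that, for all controls $u,v$ and all $t\in[0,T]$,*

$$
|x(v)(t)-x(u)(t)|\le B\|v-u\|,\qquad |\psi(u)(t)|\le B.
$$

**THEOREM 3.1.** *Under (Ai) and (Aii), there is a constant $C$ such that, for all controls $u,v$,*

$$
|J(v)-J(u)-J_u(v-u)|\le C\|v-u\|^2. \tag{6}
$$

*In particular, $J$ is continuous and has Fréchet derivative $J_u$ at $u$, in both the $L_2$ and the $L_\infty$ norm on $[0,T]$.*

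**PROOF.** Write $x=x(u)$, $z=x(v)-x$, $w=v-u$, $\psi=\psi(u)$ and $H=H^u$. Let $\Delta$ denote the value along $(x(v),v)$ minus the value along $(x,u)$. In $\Delta H$, the adjoint is kept fixed.

Since $\Delta F^j$ vanishes for $t<0$ and $\psi$ vanishes for $t>T$, a shift of the variable in each term of (3) gives

$$
\int_0^T\Delta H\,dt
=\int_0^T\Big\langle\psi(t),\sum_{j=0}^s\Delta F^j(t-h_j)\Big\rangle dt
=\Delta g-\Delta J+\int_0^T\langle p,\dot z\rangle\,dt.
$$

Integrate the last term by parts, using (4) and $z(0)=0$. Together with (5), this yields

$$
\Delta J-J_u(w)=\big[\Delta g-\langle\nabla g,z(T)\rangle\big]
-\int_0^T\big[\Delta H-\langle\nabla_\xi H,z\rangle-\langle\nabla_\omega H,w\rangle\big]\,dt, \tag{7}
$$

where all gradients are evaluated along $(x,u)$.

Both brackets are first-order Taylor remainders. By (Aii) and Lemma 3.1, the gradients of $g$ and $H(t,\cdot,\cdot)$ have Lipschitz constants $K$ and $LB$. Hence the absolute value of (7) is at most

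$$
\frac K2|z(T)|^2+\frac{LB}2\int_0^T\big(|z|^2+|w|^2\big)\,dt.
$$

Since $|z(t)|\le B\|w\|$, this proves (6). ∎

## 4. The conditional gradient algorithm

Fix $\alpha,\beta\in(0,1)$ and $u^0\in\mathcal U$, and let $S=\{1,\beta,\beta^2,\dots\}$. For $i=0,1,\dots$, the algorithm of [10] performs the following steps.

**STEP 1.** Compute $x(u^i)$ and $\psi(u^i)$.

**STEP 2.** Choose $\bar u^i\in\mathcal U$ so that, for almost every $t\in[0,T]$, the point $\bar u^i(t)$ maximizes $\langle\nabla_\omega H^{u^i}(t,x(u^i)(t),u^i(t)),\cdot\,\rangle$ over $U$.

**STEP 3.** Put $\theta^i=-J_{u^i}(\bar u^i-u^i)$. If $\theta^i=0$, stop, with $u^k=u^i$ and $\theta^k=0$ for all $k>i$.

**STEP 4.** Otherwise put $u^{i+1}=u^i+\sigma^i(\bar u^i-u^i)$, where $\sigma^i$ is the largest $\sigma\in S$ for which

$$
J\big(u^i+\sigma(\bar u^i-u^i)\big)-J(u^i)\le-\alpha\sigma\theta^i. \tag{8}
$$

**REMARK 4.1.** Inequality (18) of [10], which corresponds to Step 2, is displayed there in the opposite sense. Maximization is what is intended: it is used in Lemma 4.1, Remark 4.2 and the convergence proof of that paper.

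The choice in Step 2 is always possible (see the Appendix). By (5), it gives

$$
J_{u^i}(v-u^i)\ge-\theta^i\qquad\text{for all }v\in\mathcal U. \tag{9}
$$

In particular, $\theta^i\ge0$. To see that Step 4 is well defined, choose $M>0$ with $(1-\alpha)M\ge CT(\operatorname{diam}U)^2$. Then (6) gives, for $u,v\in\mathcal U$ and $\sigma\in S$,

$$
\big|J\big(u+\sigma(v-u)\big)-J(u)-\sigma J_u(v-u)\big|\le(1-\alpha)M\sigma^2. \tag{10}
$$

The left side of (8) is therefore at most $-\sigma\theta^i+(1-\alpha)M\sigma^2$, so

$$
\text{(8) holds whenever } M\sigma\le\theta^i. \tag{11}
$$

Thus $\sigma^i$ exists. The iterates remain in the convex set $\mathcal U$, and $J(u^i)$ is nonincreasing.

**LEMMA 4.1.** *For every $i\ge0$, every $v\in\mathcal U$ and every $\sigma\in S$,*

$$
J(u^{i+1})-J(u^i)\le\alpha\Big[J\big(u^i+\sigma(v-u^i)\big)-J(u^i)+2M\sigma^2\Big]. \tag{12}
$$

**PROOF.** We have

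$$
J(u^{i+1})-J(u^i)\le\alpha\big[M\sigma^2-\sigma\theta^i\big].
$$

Indeed, if $M\sigma>\theta^i$, the right side is positive and the left side is not. Otherwise $\sigma^i\ge\sigma$ by (11), and the left side is at most $-\alpha\sigma\theta^i$ by (8). It remains to note that, by (9) and (10),

$$
-\sigma\theta^i\le\sigma J_{u^i}(v-u^i)\le J\big(u^i+\sigma(v-u^i)\big)-J(u^i)+M\sigma^2.\qquad∎
$$

Differentiation along segments of $\mathcal U$ shows that an optimal control $u^*$ must satisfy

$$
J_{u^*}(v-u^*)\ge0\qquad\text{for all }v\in\mathcal U. \tag{13}
$$

This is the necessary condition (22) of [10]. The next result contains Theorem 4.2 of that paper.

**THEOREM 4.1.** *Let $U$ be compact and convex, let (Ai) and (Aii) hold, and let $\{u^i\}$ be generated by the algorithm. Then every accumulation point $u^*$ of $\{u^i\}$ in the $L_2$ norm, and hence every accumulation point in the $L_\infty$ norm, is admissible and satisfies (13).*

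**PROOF.** Since $U$ is closed, $u^*\in\mathcal U$. The sequence $J(u^i)$ is nonincreasing and has a subsequence tending to $J(u^*)$, so $J(u^{i+1})-J(u^i)\to0$.

Fix $v\in\mathcal U$ and $\sigma\in S$, and pass to the limit in (12) along a subsequence converging to $u^*$. By the continuity of $J$,

$$
0\le J\big(u^*+\sigma(v-u^*)\big)-J(u^*)+2M\sigma^2.
$$

Dividing by $\sigma$ and letting $\sigma\to0$ in $S$ gives (13). ∎

## 5. An illustrative example

The test problem of [10] is to minimize

$$
J(u)=\tfrac32\,x(u)(3)^2+\tfrac12\int_0^3u(t)^2\,dt,
$$

where $\dot x(t)=x(t-1)+u(t)$, $x=1$ on $[-1,0]$, and $U=[-3,3]$. The quadratic costs do not satisfy the global derivative bound in (Aii). However, Section 4 needs only (5) and (6), and here (6) can be checked directly.

The adjoint is $p=-3x(u)(3)\,k$, where

$$
k(t)=\begin{cases}\tfrac12(t-2)^2+\tfrac32,&0\le t\le1,\\ 3-t,&1\le t\le2,\\ 1,&2\le t\le3.\end{cases}
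$$

The identity (7) becomes

$$
J(u+w)-J(u)-J_u(w)=\tfrac32\Big(\int_0^3kw\,dt\Big)^2+\tfrac12\|w\|^2,
$$

so (6) holds with $C=\tfrac32\|k\|^2+\tfrac12=329/20$. Since $J$ is convex, (12) gives

$$
J(u^{i+1})-J(u^i)\le\alpha\sigma\big[J(v)-J(u^i)+2M\sigma\big].
$$

As $J\ge0$, the left side tends to zero. Letting $i\to\infty$ and then $\sigma\to0$, we obtain $\lim J(u^i)\le J(v)$ for every $v\in\mathcal U$. Thus Lemma 4.1 also recovers, for this convex problem, the familiar fact that the iterates form a minimizing sequence.

## Appendix

**Proof of Lemma 3.1.** We use Gronwall's inequality in the following form: if a continuous function $\eta\ge0$ satisfies $\eta(t)\le a+L\int_0^t\eta\,d\tau$ on $[0,T]$, then $\eta\le ae^{LT}$. By reversal of time, the same holds with $\int_t^T$ in place of $\int_0^t$.

The functions $z=x(v)-x(u)$ and $w=v-u$ vanish for $t<0$, and $\psi=\psi(u)$ vanishes for $t>T$. Integrate (1a) and (4), apply (Aii), and shift the variable in each delayed or advanced term. This gives

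$$
|z(t)|\le L\int_0^t\big(|z|+|w|\big)\,d\tau\le L\sqrt T\,\|w\|+L\int_0^t|z|\,d\tau,
$$

$$
|\psi(t)|\le1+K+L\int_t^T|\psi|\,d\tau.
$$

Hence $B=e^{LT}\max\{L\sqrt T,\,1+K\}$ has the required properties. ∎

The two remaining facts are standard. They serve only to show that the algorithm can be carried out.

**Solvability of (1) and (4).** By (Ai) and (Aii), the integral form of (1) defines a map $\Phi$ of $C([0,T],\mathbb R^n)$ into itself, each function being extended by $\phi$ to negative times. The shift used above gives

$$
|\Phi y(t)-\Phi x(t)|\le L\int_0^t|y-x|\,d\tau.
$$

Thus $\Phi$ is a contraction with ratio $1/2$ in the Bielecki norm $\max_t e^{-2Lt}|x(t)|$, and it has a unique fixed point. The same argument with time reversed applies to (4).

**Existence of the control in Step 2.** The set $\mathcal U$ is closed, bounded and convex in $L_2$, and hence weakly compact. Therefore $J_u$ attains its minimum over $\mathcal U$ at some $\bar u$.

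Put $q(t)=\nabla_\omega H^u(t,x(u)(t),u(t))$. For each $\omega$ in a countable dense subset of $U$, the set on which $\langle q(t),\omega-\bar u(t)\rangle>0$ is null, since otherwise replacing $\bar u$ by $\omega$ on that set would lower $J_u$. Hence $\bar u(t)$ maximizes $\langle q(t),\cdot\,\rangle$ over $U$ for almost every $t$.
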